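# Non-robustness of the downwind multigrid V-cycle for oblique flows, and a robust triangular sweep, in convection-dominated optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Simoncini precondition a discontinuous Galerkin (DG) discretization of a planar convection-dominated optimal control problem by V-cycles with downwind block Gauss–Seidel smoothing. They ask for a proof that the preconditioner is robust in the diffusion parameter $\varepsilon$, the regularization parameter $\beta$ and the mesh size $h$. We show that it is not.

We consider uniformly refined triangulations, any polynomial degree $r\ge1$, constant coefficients, a flow parallel to no edge, $\varepsilon\le h$ and $\beta\le1$. In this setting, some fixed number of smoothing steps gives a robust preconditioner if and only if $\beta^{1/2}\varepsilon/h^2$ stays bounded, in which case the smoother alone is robust. For $r=1$, $\beta=1$ and $\varepsilon=h^{3/2}$, the condition number of the preconditioned Schur complement grows at least like $h^{-1/3}$. Keeping it bounded by additional smoothing, on whichever levels, costs at least order $N^{5/4}$ operations for $N$ unknowns.

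We also give a remedy. For nonvanishing Lipschitz flows, shape regular triangulations that resolve the flow direction, and $\varepsilon\le ch$, one block triangular sweep with one-sided diffusive fluxes reduces the energy error by a factor $O((\varepsilon/h)^{1/2})$. Under these assumptions it yields a robust iteration of linear cost for the optimality system.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $y_d\in L_2(\Omega)$, $\varepsilon>0$ and $0<\beta\le1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. The optimal control problem is to minimize
$$\tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2 \tag{1.1}$$
subject to
$$-\varepsilon\Delta y+\zeta\cdot\nabla y+\gamma y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.2}$$
Here $\zeta\in[W^{1,\infty}(\Omega)]^2$, $\gamma\in L_\infty(\Omega)$ and $\gamma-\frac12\nabla\cdot\zeta\ge0$. We put
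$$\lambda=\beta^{-1/2},\qquad \mu=\lambda+\operatorname{ess\,inf}\big(\gamma-\tfrac12\nabla\cdot\zeta\big)\ge1 .$$

Let $A$ be the upwind interior penalty DG operator for (1.2). After the control is eliminated and the variables are scaled as in [14], the discrete optimality system has the form
$$Ay+\lambda p=g,\qquad A^*p-\lambda y=f. \tag{1.3}$$
Set $P=A+\lambda I$. Pearson and Wathen [16] observed that the Schur complement $\mathcal S=\lambda^2I+A^*A$ satisfies $\frac12P^*P\le\mathcal S\le P^*P$, because
$$P^*P-\mathcal S=\lambda(A+A^*)\ge0,\qquad 2\mathcal S-P^*P=(A-\lambda I)^*(A-\lambda I)\ge 0. \tag{1.4}$$

In practice $P^{-1}$ is replaced by an approximation $Q$, and $\mathcal S$ is preconditioned by $QQ^*$. Let $\operatorname{cond}(PQ)=\sigma_{\max}(PQ)/\sigma_{\min}(PQ)$, with singular values taken in $L_2(\Omega)$. By (1.4),
$$\tfrac12\operatorname{cond}(PQ)^2\le\frac{\lambda_{\max}(QQ^*\mathcal S)}{\lambda_{\min}(QQ^*\mathcal S)}\le2\operatorname{cond}(PQ)^2. \tag{1.5}$$
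We call $Q$ *robust* on a set of parameters if $\operatorname{cond}(PQ)$ is bounded on that set.

Liu and Simoncini [14] take for $Q$ one V-cycle with downwind block Gauss–Seidel smoothing. Their experiments suggest that the extreme singular values of $PQ$ have parameter-independent bounds, and they pose the proof as an open problem [14, Section 5]. They use Euclidean singular values, which differ from ours by at most the square root of the condition number of the mass matrix.

### 1.1. Difficulties of analyzing downwind multigrid

Downwind smoothers go back to [3, 12], among others. Their justification is that the smoother becomes an exact solver as $\varepsilon\to0$ on a fixed mesh. The DG version is due to Gopalakrishnan and Kanschat [11], who supported its robustness in $\varepsilon$ by experiments.

The convergence proofs known to us concern special situations. Reusken [18] treats a finite difference model problem with semicoarsening and line smoothers. Olshanskii and Reusken [15] treat a W-cycle for a constant, grid-aligned flow with Neumann outflow conditions. Wu and Elman [19] analyze line Gauss–Seidel smoothing for a model problem with $h\gg\varepsilon^{2/3}$. A two-level analysis for DG in one dimension is given in [17].

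It is also known from mode analysis that coarse grids add too much crosswind dissipation when the flow is not aligned with the grid; see Brandt and Yavneh [4] and Diskin [8]. This is the mechanism behind our negative result. To prove that result, one must show that the nonlocal downwind smoother does not compensate for the coarse grids. One must also control a nonnormal iteration through arbitrarily many levels on a bounded domain.

### 1.2. Contributions

Our main result answers the question of [14] in the negative. Suppose that $\zeta$ and $\gamma$ are constant, that the meshes are uniform refinements of a triangulation with no edge parallel to $\zeta$, and that $\varepsilon\le h$. The initial triangulation is arbitrary, so only finitely many flow directions are excluded. Put
$$\Theta=\frac{\varepsilon}{\mu h^2}. \tag{1.6}$$
Theorem 4.2 bounds $\sigma_{\min}(PQ)$ from above. It allows the number of smoothing steps, taken equal before and after the coarse correction, to depend arbitrarily on the level. It has two consequences.

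* The V-cycle is robust for some fixed number of smoothing steps if and only if $\Theta$ is bounded. In that case no coarse grid is needed (Corollary 4.3).
* If $\varepsilon^{r+1}\le\mu^rh^{2r+1}$, where $r$ is the polynomial degree, then every robust V-cycle costs at least order $\Theta N$ operations. Gauss–Seidel alone is robust at cost $O((1+\Theta)N)$, so the coarse grids do not improve the order of the cost (Corollary 4.4).

Our second result shows that the sweep can be repaired. We take the diffusive fluxes from one side of each edge, and we merge pairs of triangles across edges nearly parallel to the flow. Suppose that $\zeta$ is Lipschitz and nonvanishing, that the shape regular mesh resolves its direction, and that $\varepsilon\le ch$. Then one block triangular solve has contraction number $O((\varepsilon/h)^{1/2})$ (Theorem 5.2), and two solves per step give a uniformly convergent iteration for (1.3) (Theorem 5.4). For $\varepsilon=h^{3/2}$ and small $h$, three such sweeps make the preconditioner of [14, 16] robust.

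Section 2 defines the discretization and the V-cycle. Section 3 studies the smoother. The negative result is proved in Section 4 and the positive one in Section 5. Section 6 lists what remains open.

We write $X\lesssim Y$ for $X\le CY$, and $X\approx Y$ for $X\lesssim Y\lesssim X$. The positive constants $c$ and $C$ never depend on $\varepsilon$, $\beta$, the mesh size, the number of levels or the numbers of smoothing steps. Operator norms and adjoints refer to $L_2(\Omega)$ unless stated otherwise.

## 2. Discrete Problem

### 2.1. Discontinuous Galerkin methods

Let $\mathcal T$ be a conforming, shape regular triangulation of $\Omega$. Its edges are $\mathcal E=\mathcal E^{\rm int}\cup\mathcal E^{\rm b}$, and $h_e$ is the length of $e$. Let $V$ be the space of discontinuous piecewise polynomials of degree at most $r$, where $r\ge1$, and let $N=\dim V$. Gradients are taken elementwise.

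On an interior edge, the unit normal $\boldsymbol n$ points from $T^+$ to $T^-$, and $[v]=v^+-v^-$, $\{v\}=\frac12(v^++v^-)$. On a boundary edge, $\boldsymbol n$ points outward and $[v]=\{v\}=v$. If $\zeta\cdot\boldsymbol n$ has no zero on an interior edge, we choose $\zeta\cdot\boldsymbol n>0$. Then **$T^+$ is upwind and $T^-$ is downwind**.

Define
$$s(w,v)=(\nabla w,\nabla v)+\sum_{e\in\mathcal E}s_e(w,v),$$
$$s_e(w,v)=-(\{\partial_nw\},[v])_e-([w],\{\partial_nv\})_e+\sigma h_e^{-1}([w],[v])_e,$$
$$b(w,v)=(\zeta\cdot\nabla w,v)-\sum_{e\in\mathcal E^{\rm int}}(\zeta\cdot\boldsymbol n\,[w],v^{\rm down})_e-\int_{\partial\Omega}\min(\zeta\cdot\boldsymbol n,0)\,wv,$$
where $v^{\rm down}$ is the downwind trace. The penalty $\sigma$ is fixed and sufficiently large, depending on $r$ and the shape regularity. The operator $A:V\to V$ is given by
$$(Aw,v)=\varepsilon s(w,v)+b(w,v)+(\gamma w,v).$$

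We use the norms
$$\|v\|_1^2=\|\nabla v\|^2+\sum_{e\in\mathcal E}h_e^{-1}\|[v]\|_e^2,\qquad |v|_\zeta^2=\frac12\sum_{e\in\mathcal E}\int_e|\zeta\cdot\boldsymbol n|[v]^2,\qquad\|v\|_P^2=(Pv,v).$$
The standard coercivity results [7] give $s(v,v)\approx\|v\|_1^2$ and
$$\|v\|_P^2=\varepsilon s(v,v)+|v|_\zeta^2+\big((\lambda+\gamma-\tfrac12\nabla\cdot\zeta)v,v\big)\ge\mu\|v\|^2. \tag{2.1}$$

### 2.2. The V-cycle with downwind ordering

The following assumption holds from here to the end of Section 4. Constants there may depend on $\mathcal T_0$, $\zeta$, $r$ and $\sigma$.

**Assumption 2.1.** The field $\zeta$ is a constant unit vector and $\gamma\ge0$ is constant. No edge of the initial triangulation $\mathcal T_0$ is parallel to $\zeta$. The mesh $\mathcal T_i$ is obtained from $\mathcal T_{i-1}$ by joining edge midpoints, and $h_i=2^{-i}$. The finest level is $k\ge1$, and $\varepsilon\le h:=h_k$.

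Every edge of $\mathcal T_i$ is parallel to an edge of $\mathcal T_0$, so $|\zeta\cdot\boldsymbol n|\ge c$ on all edges. We write $V_i$, $P_i$ and $\|\cdot\|_{1,i}$ for the objects on level $i$, and $\Pi_i$ for the $L_2$ projection onto $V_i$.

The triangles can be numbered so that $T^+$ always precedes $T^-$ [13]. For every such numbering, the block Gauss–Seidel splitting is $P_i=L_i-U_i$, where $L_i$ is block lower triangular and
$$(U_iw,v)=\varepsilon\sum_{e\in\mathcal E^{\rm int}}\Big(\sigma h_e^{-1}(w^-,v^+)_e+\tfrac12(\partial_nw^-,v^+)_e-\tfrac12(w^-,\partial_nv^+)_e\Big). \tag{2.2}$$
The error propagation operator of one sweep is $S_i=L_i^{-1}U_i$.

The V-cycle with $m_i\ge1$ pre-smoothing and $m_i$ post-smoothing steps on level $i$ is defined by $Q_0=P_0^{-1}$ and
$$Q_i=R_i+S_i^{m_i}Q_{i-1}\Pi_{i-1}(U_iL_i^{-1})^{m_i},\qquad R_i=\sum_{\nu=0}^{2m_i-1}S_i^\nu L_i^{-1}. \tag{2.3}$$
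The preconditioner tested in [14] has $r=1$ and $m_i=8$. Finally, put
$$\tau_i=h_i^2/\varepsilon\ge h_i,\qquad t_i=m_i\tau_i,\qquad |||v|||_i^2=\|v\|_{P_i}^2+h_i\|P_iv\|^2 .$$
Note that $\Theta=1/(\mu\tau_k)$.

## 3. Properties of the Smoother

### 3.1. An energy inequality

Viewing relaxation as time stepping is a classical idea [9]. The next lemma shows that a downwind sweep obeys the energy inequality of an implicit step of length $\tau_i$. To leading order, the energy is the same on all levels.

**Lemma 3.1.** *We have $\|L_i^{-1}\|\lesssim\tau_i$ and $\|U_i\|\lesssim\tau_i^{-1}$. There are quadratic forms $\Phi_i$ on $V_i$ and a positive piecewise constant function $\rho$, independent of $i$, such that for all $v,w\in V_i$,*
$$\Phi_i(v)\approx\|v\|^2,\qquad|\Phi_i(v)-(\rho v,v)|\lesssim h_i\|v\|\,\|v\|_{1,i}, \tag{3.1}$$
$$\Phi_i(S_iw)+c\,\tau_i|||S_iw|||_i^2\le\Phi_i(w). \tag{3.2}$$

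*Proof.* The bound for $U_i$ follows from (2.2) and inverse trace inequalities. Define
$$F(v)=\frac12\sum_{\mathcal E^{\rm int}}\Big(\frac\sigma{h_e}\|v^-\|_e^2+(\partial_nv^-,v^-)_e\Big),\qquad \Phi_i(v)=h_i^2\Big(F(v)+\frac12\|\nabla v\|^2+\frac\sigma4\sum_{\mathcal E^{\rm b}}h_e^{-1}\|v\|_e^2\Big).$$
Every triangle has an inflow edge. The Friedrichs and inverse inequalities on each triangle therefore give
$$\|\nabla v\|^2+\sum_{\mathcal E^{\rm int}}h_e^{-1}\|v^-\|_e^2+\sum_{\mathcal E^{\rm b}}h_e^{-1}\|v\|_e^2\approx h_i^{-2}\|v\|^2. \tag{3.3}$$
For large $\sigma$, the term with $\partial_nv^-$ is absorbed by Young's inequality. Hence $\Phi_i(v)\approx\|v\|^2$.

The terms of $\Phi_i(v)$ that contain derivatives are $O(h_i\|v\|\|v\|_{1,i})$. Replacing $\|v^-\|_e^2$ by $\frac12(\|v^+\|_e^2+\|v^-\|_e^2)$ causes an error of the same order. What remains is
$$\frac\sigma4h_i^2\sum_T\sum_{e\subset\partial T}h_e^{-1}\|v|_T\|_e^2 .$$
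The means of $(v|_T)^2$ over $e$ and over $T$ differ by $O(h_i^{-1}\|v\|_T\|\nabla v\|_T)$. Also $h_i^2/|T|=1/|T_0|$ whenever $T\subset T_0\in\mathcal T_0$. Thus (3.1) holds with $\rho|_{T_0}=3\sigma/(4|T_0|)$.

Now let $v,w\in V_i$ be arbitrary and set $z=v-w$. On interior edges put $J=[v]$ and $J'=v^+-w^-$, so that $z^-=J'-J$. Direct expansion gives
$$(z^-,v^+)_e+\|J\|_e^2=\tfrac12\big(\|v^-\|_e^2-\|w^-\|_e^2+\|J\|_e^2+\|J'\|_e^2\big),$$
$$(\partial_nz^-,v^+)_e=(\partial_nv^-,v^-)_e-(\partial_nw^-,w^-)_e+(\partial_nv^-,J)_e-(\partial_nw^-,J')_e .$$
Let
$$\mathcal J=\sum_{\mathcal E^{\rm int}}h_e^{-1}(\|J\|_e^2+\|J'\|_e^2)+\sum_{\mathcal E^{\rm b}}h_e^{-1}\|v\|_e^2 .$$
The two identities and (2.2) yield
$$s(v,v)+\varepsilon^{-1}(U_iz,v)\ge F(v)-F(w)+\|\nabla v\|^2+\tfrac\sigma2\mathcal J+Y,$$
where
$$Y=-2\sum_{\mathcal E}(\{\partial_nv\},[v])_e+\frac12\sum_{\mathcal E^{\rm int}}\Big((\partial_nv^-,J)_e-(\partial_nw^-,J')_e-(J'-J,\partial_nv^+)_e\Big).$$
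We have $|Y|\le\frac18(\|\nabla v\|^2+\|\nabla w\|^2)+C_*\mathcal J$ with $C_*$ independent of $\sigma$. For $\sigma\ge8C_*$ it follows that
$$s(v,v)+\varepsilon^{-1}(U_iz,v)\ge\frac{\Phi_i(v)-\Phi_i(w)}{h_i^2}+\frac38\big(\|\nabla v\|^2+\|\nabla w\|^2\big)+\frac\sigma8\mathcal J+\frac\sigma4\sum_{\mathcal E^{\rm b}}h_e^{-1}\|w\|_e^2 .$$
By (3.3) applied to $z$, the last three terms are at least $c(\|v\|_{1,i}^2+h_i^{-2}\|z\|^2)$. Since $L_iv-U_iw=P_iv+U_iz$, we obtain from (2.1) that
$$\tau_i(L_iv-U_iw,v)\ge\Phi_i(v)-\Phi_i(w)+c\big(\tau_i\|v\|_{P_i}^2+\|z\|^2\big). \tag{3.4}$$

Taking $w=0$ shows that $L_i$ is invertible and $\|L_i^{-1}\|\lesssim\tau_i$. For $v=S_iw$, the left side of (3.4) vanishes and $P_iv=-U_iz$. Then $\tau_ih_i\|P_iv\|^2\lesssim(h_i/\tau_i)\|z\|^2\le\|z\|^2$, which proves (3.2). ∎

### 3.2. Regularity due to upwinding

Because the flow crosses every edge, the norm $|||\cdot|||_i$ controls derivatives of order $r+1$ in all directions.

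**Lemma 3.2.** *For each $v\in V_i$ there is $\tilde v\in H^{r+1}(\Omega)$ with*
$$\|v-\tilde v\|+h_i\|\nabla(v-\tilde v)\|+h_i^{r+1}|\tilde v|_{H^{r+1}(\Omega)}\lesssim h_i^{1/2}|||v|||_i. \tag{3.5}$$
*Moreover, for $h_i\le\eta\le1$,*
$$h_i\|v\|_{1,i}\lesssim\eta\|v\|+\eta^{-r}h_i^{1/2}|||v|||_i. \tag{3.6}$$

*Proof.* Let $B:V_i\to V_i$ represent $b$. Since $(Bv,v)\ge0$ and $\varepsilon\le h_i$,
$$\|Bv\|\le\|(B+\mu I)v\|\le\|P_iv\|+C\varepsilon h_i^{-1}\|v\|_{1,i}\lesssim h_i^{-1/2}|||v|||_i .$$
Testing $Bv$ with $\zeta\cdot\nabla v\in V_i$ gives $\|\zeta\cdot\nabla v\|\lesssim\|Bv\|+h_i^{-1/2}|v|_\zeta$. Therefore
$$h_i\sum_{\mathcal E}\|[v]\|_e^2+h_i^2\|\zeta\cdot\nabla v\|^2\lesssim h_i|||v|||_i^2. \tag{3.7}$$

Let $v_T$ be the polynomial $v|_T$, extended to the plane. A polynomial that vanishes on an edge $e$ and is constant in the direction $\zeta$ is zero. Up to translation and dilation, the hierarchy contains only finitely many pairs of adjacent triangles. Equivalence of norms thus gives
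$$\|v_{T^+}-v_{T^-}\|_{T^+\cup T^-}^2\lesssim h_i\|[v]\|_e^2+h_i^2\|\zeta\cdot\nabla v\|_{T^+\cup T^-}^2. \tag{3.8}$$

Cover $\overline\Omega$ by open discs $O_\nu$ of radius $h_i$ with bounded overlap. Take a subordinate smooth partition of unity $\varphi_\nu$ with $|\nabla^j\varphi_\nu|\lesssim h_i^{-j}$. For each $\nu$, choose a triangle $T$ that meets $O_\nu$ and let $\pi_\nu=v_T$. Put $\tilde v=\sum_\nu\varphi_\nu\pi_\nu$.

The triangles that meet the convex set $O_\nu\cap\Omega$ are bounded in number and connected through edges. For each such triangle $T$, the quantity $\|\pi_\nu-v_T\|_T^2$ is therefore bounded by a multiple of the sum of the right sides of (3.8) over those edges. On $T$ we have $\tilde v-v_T=\sum_\nu\varphi_\nu(\pi_\nu-v_T)$ and $\nabla^{r+1}v_T=0$. Inverse inequalities and (3.7) now give (3.5).

For (3.6), the jumps are bounded by (3.7). The gradient is bounded by (3.5) and the interpolation inequality [1, Chapter 5]
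$$h_i\|\nabla\tilde v\|\lesssim\eta\|\tilde v\|+\eta^{-r}h_i^{r+1}|\tilde v|_{H^{r+1}(\Omega)},\qquad h_i/\eta\le1. \qquad∎$$

### 3.3. Stability across levels

**Definition 3.3.** A *chain* is a sequence $w_\nu=S_{i_\nu}w_{\nu-1}$, $1\le\nu\le n$, with $i_1\le\dots\le i_n\le k$ and $w_0\in V_{i_1}$. The *duration* of a set of its sweeps is the sum of the corresponding $\tau_{i_\nu}$.

The constants in the next lemma do not grow with the number of levels.

**Lemma 3.4.** *Every chain satisfies*
$$\|w_n\|^2\lesssim\|w_0\|^2\prod_{\nu=1}^n(1+c\mu\tau_{i_\nu})^{-1},\qquad\sum_{\nu=1}^n\tau_{i_\nu}|||w_\nu|||_{i_\nu}^2\lesssim\|w_0\|^2. \tag{3.9}$$

*Proof.* Let $c_1$ be the constant in (3.2), and set $\eta_i=\max\{h_i,(\varepsilon/h_i)^{1/(2r+1)}\}$. Since $\varepsilon\le h_k$, we have $\eta_i\le1$ and $\sum_{i\le k}\eta_i\lesssim1$.

Let $v\in V_i$ and $j>i$. Then $h_j\|v\|_{1,j}\le h_i\|v\|_{1,i}$. By (3.1), (3.6), the identity $h_i=(\varepsilon/h_i)\tau_i$ and Young's inequality,
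$$\Phi_j(v)-\Phi_i(v)\le C\Big(\eta_i+\eta_i^{-2r}\frac\varepsilon{h_i}\Big)\|v\|^2+\frac{c_1}2\tau_i|||v|||_i^2\le C\eta_i\Phi_i(v)+\frac{c_1}2\tau_i|||v|||_i^2 .$$

Put $E_\nu=\Phi_{i_{\nu+1}}(w_\nu)$, where $i_{n+1}=i_n$. The last estimate and (3.2) give
$$E_\nu+\frac{c_1}2\tau_{i_\nu}|||w_\nu|||_{i_\nu}^2\le(1+\delta_\nu)E_{\nu-1}.$$
Here $\delta_\nu=C\eta_{i_\nu}$ if $i_{\nu+1}>i_\nu$, and $\delta_\nu=0$ otherwise. The product of all factors $1+\delta_\nu$ is bounded. Since $|||w_\nu|||_{i_\nu}^2\gtrsim\mu E_\nu$, iteration gives the first estimate in (3.9). Summation gives the second. ∎

We can now decompose the output of the V-cycle. Put $G_j=S_k^{m_k}\cdots S_{j+1}^{m_{j+1}}$ and $G_k=I$.

**Lemma 3.5.** *For $f\in V_k$ we have $Q_kf=\sum_{j=0}^kG_ju_j$, where $u_j\in V_j$ and*
$$\|P_ju_j\|\lesssim\|f\|,\qquad\|u_j\|\lesssim t_j\|f\|\ \ (j\ge1),\qquad\sum_{j=0}^k\|u_j\|\lesssim\mu^{-1}\|f\|. \tag{3.10}$$
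*Furthermore, $\sigma_{\min}(P_kQ_k)\le1\le\sigma_{\max}(P_kQ_k)$, and*
$$\|(U_kL_k^{-1})^n\|\lesssim(1+c/\Theta)^{-n/2},\qquad\|I-P_kQ_k\|\lesssim(1+\Theta)(1+c/\Theta)^{-m_k/2}. \tag{3.11}$$

*Proof.* Let $f_k=f$ and $f_{j-1}=\Pi_{j-1}(U_jL_j^{-1})^{m_j}f_j$. By (2.3), the decomposition holds with $u_j=R_jf_j$, where $R_0=P_0^{-1}$.

The operator $P_j^*$ is the DG operator for the field $-\zeta$, and $(U_jL_j^{-1})^*$ is the error propagation operator of its downwind sweep. Lemma 3.4 for $-\zeta$ and duality give
$$\|(U_jL_j^{-1})^n\|\lesssim(1+c\mu\tau_j)^{-n/2},\qquad\|f_j\|\lesssim\theta_{j+1}\cdots\theta_k\|f\|,$$
where $\theta_i=(1+c\mu t_i)^{-1/2}$. This contains the first bound in (3.11). It also gives the first bound in (3.10), because $P_jR_j=I-(U_jL_j^{-1})^{2m_j}$ for $j\ge1$.

The definition of $R_j$ gives $\|R_j\|\lesssim t_j$, and the identity $R_j=(I-S_j^{2m_j})P_j^{-1}$ gives $\|R_j\|\lesssim\mu^{-1}$. Thus $\|R_j\|\lesssim\mu^{-1}(1-\theta_j)$, where $\theta_0=0$. The sum $\sum_j(1-\theta_j)\theta_{j+1}\cdots\theta_k$ telescopes to $1$. This completes the proof of (3.10).

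Applied on level $k-1$, these bounds give $\|Q_{k-1}\|\lesssim\mu^{-1}$. From $P_kS_k=U_k(I-S_k)$ we get $\|P_kS_k^{m_k}\|\lesssim\tau_k^{-1}$. The second bound in (3.11) now follows from (2.3).

Finally, let $e\ne0$ be supported in the first triangle of the downwind numbering. Then $U_ke=0$, so
$$(I-Q_kP_k)e=S_k^{m_k}(I-Q_{k-1}\Pi_{k-1}P_k)S_k^{m_k}e=0 .$$
Hence $1$ is an eigenvalue of $P_kQ_k$. ∎

## 4. Non-robustness of the V-cycle

We shall show that $P_k^{-1}$ can produce a crosswind oscillation that $Q_k$ cannot. The fine levels act for too short a time to build it. The coarse levels return functions that are too smooth to contain it.

### 4.1. Measuring oscillations

Fix a triangle $T_*\in\mathcal T_0$ and discs $O\Subset O'\Subset\operatorname{int}T_*$. For a level $q$, let $\boldsymbol d$ be $2^{-q}$ times a fixed edge vector of $T_*$. Define the difference operator
$$Dv(x)=\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jv(x+j\boldsymbol d).$$
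We always take $q\ge q_0$, where $q_0$ is a sufficiently large constant. Inside $T_*$, each mesh $\mathcal T_i$ with $i\ge q$ is part of a lattice triangulation that is invariant under translation by $\boldsymbol d$.

We have $\|Dv\|_{O'}\le2^{r+1}\|v\|$ and $\|D\tilde v\|_{O'}\lesssim h_q^{r+1}|\tilde v|_{H^{r+1}(\Omega)}$. So (3.5) implies
$$\|Dv\|_{O'}\lesssim\Lambda_i^{-1/2}|||v|||_i\quad\text{for }v\in V_i,\ i\ge q,\qquad\Lambda_i:=\frac{h_i^{2r+1}}{h_q^{2r+2}}. \tag{4.1}$$

**Lemma 4.1.** *A chain with duration $t$ and $i_1\ge q$ satisfies*
$$\|Dw_n\|_O\lesssim\|Dw_0\|_{O'}+t\|w_0\|.$$

*Proof.* Fix $\chi\in C_c^\infty(O')$ with $0\le\chi\le1$ and $\chi=1$ near $\overline O$. Let $X_i$ multiply a function on each $T\in\mathcal T_i$ by the value of $\chi$ at the barycenter of $T$. For $i\ge q_0$, this multiplier equals $1$ on $O$ and vanishes outside $O'$.

The operators $L_i$ and $U_i$ couple only adjacent triangles, and their off-diagonal blocks have norm $O(h_i^{-1}+\varepsilon h_i^{-2})=O(h_i^{-1})$. The multiplier changes by $O(h_i)$ between adjacent triangles. Hence the commutators $[L_i,X_i]$ and $[U_i,X_i]$ are uniformly bounded.

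Set $v_0=X_{i_1}Dw_0$ and $v_\nu=X_{i_\nu}Dw_\nu$, extended by zero. Near $O'$, both $L_i$ and $U_i$ commute with $D$. With $i=i_\nu$, the equation $L_iw_\nu=U_iw_{\nu-1}$ therefore gives
$$L_iv_\nu=U_iX_iDw_{\nu-1}+[L_i,X_i]Dw_\nu-[U_i,X_i]Dw_{\nu-1}.$$
The function $X_iDw_{\nu-1}$ equals $v_{\nu-1}$ if $\nu=1$. Otherwise it differs from $v_{\nu-1}$ by $O(h_{i_{\nu-1}}\|w_{\nu-1}\|)$ in norm.

Recall that $\|L_i^{-1}\|\lesssim\tau_i$, $h_i\le\tau_i$ and $\|w_\nu\|\lesssim\|w_0\|$. It follows that
$$v_\nu=S_{i_\nu}v_{\nu-1}+e_\nu,\qquad e_\nu\in V_{i_\nu},\qquad\sum_\nu\|e_\nu\|\lesssim t\|w_0\|.$$
Apply Lemma 3.4 to the chains that start from $v_0$ and from each $e_\nu$. This gives $\|v_n\|\lesssim\|v_0\|+t\|w_0\|$. ∎

### 4.2. The main estimate

Define
$$\hat h=\max\Big\{h,\ (\varepsilon^{r+1}\mu^{-r})^{1/(2r+1)}\Big\}. \tag{4.2}$$
For $r=1$ and $\mu=1$, this is $\max\{h,\varepsilon^{2/3}\}$.

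**Theorem 4.2.** *Under Assumption 2.1, for all $m_1,\dots,m_k\ge1$ and every level $0\le\ell\le k$,*
$$\sigma_{\min}(P_kQ_k)\lesssim\Big(\frac{\hat h}{h_\ell}\Big)^{(2r+1)/3}+\frac\mu\varepsilon\sum_{i=\ell+1}^km_ih_i^2. \tag{4.3}$$

*Proof.* Denote the right side of (4.3) by $\omega$, and put $t_*=\omega/\mu$. Since $\sigma_{\min}(P_kQ_k)\le1$, we may assume that $\omega\le\omega_0$ for a small constant $\omega_0<\frac12$. Then $\ell<k$, and
$$\sum_{i>\ell}t_i\le t_*,\qquad\mu h\le\mu\tau_k\le1,\qquad\hat h^{2r+1}\le\omega^3h_\ell^{2r+1}. \tag{4.4}$$

*Step 1: the wavelength.* Let $K\ge1$ be a constant, to be fixed in Step 3. Let $q$ be the largest integer such that
$$h_q^{2r+2}\ge K\hat h^{2r+1}/\mu. \tag{4.5}$$
By maximality and (4.4), $h_q^{2r+2}\le2^{2r+2}K\omega^3h_\ell^{2r+1}/\mu$. Hence $q\ge q_0$ if $\omega_0$ is small enough in terms of $K$. Also, with a constant depending on $K$,
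$$\Lambda_\ell\gtrsim\mu\omega^{-3}. \tag{4.6}$$
By (4.2) and (4.5), $h_q^2\ge\varepsilon/\mu$. Thus
$$\tau_q\ge\mu^{-1}>2t_*. \tag{4.7}$$
In particular $q\le\ell$, by (4.4).

*Step 2: the output of the V-cycle hardly oscillates.* We claim that
$$\|DQ_kf\|_O\lesssim\omega\mu^{-1}\|f\|\qquad\text{for all }f\in V_k. \tag{4.8}$$
We use the decomposition of Lemma 3.5. The terms with $j>\ell$ contribute at most $C\sum_{j>\ell}t_j\|f\|\lesssim t_*\|f\|$. For $j\le\ell$, consider the chain from $u_j$ to $G_ju_j$. There are two cases.

Suppose first that its duration is at most $2t_*$. By (4.7) it contains no sweep on level $q$, so $j\ge q$. Also $h_j\le2\tau_{j+1}\le4t_*\lesssim\mu^{-1}$. By (3.10),
$$|||u_j|||_j^2\le\|P_ju_j\|\|u_j\|+h_j\|P_ju_j\|^2\lesssim\mu^{-1}\|f\|^2 .$$
Lemma 4.1 and (4.1) give
$$\|DG_ju_j\|_O\lesssim(\mu\Lambda_j)^{-1/2}\|f\|+t_*\|u_j\|. \tag{4.9}$$

Suppose next that its duration exceeds $2t_*$. Take the shortest final segment of the chain whose duration exceeds $2t_*$. By (4.7) and $m_q\ge1$, all sweeps in this segment lie on levels at least $q$. By (4.4), those on levels at most $\ell$ have total duration at least $t_*$.

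By (3.9), one of these sweeps produces an iterate $w\in V_i$ with $q\le i\le\ell$ and $|||w|||_i^2\lesssim t_*^{-1}\|u_j\|^2$. The sweeps after it have duration at most $2t_*$, by the minimality of the segment. Apply Lemma 4.1 to them, and use (4.1) together with $\Lambda_i\ge\Lambda_\ell$ and $\|w\|\lesssim\|u_j\|$. This gives
$$\|DG_ju_j\|_O\lesssim\big((t_*\Lambda_\ell)^{-1/2}+t_*\big)\|u_j\|. \tag{4.10}$$

By (4.6),
$$(t_*\Lambda_\ell)^{-1/2}\lesssim\omega,\qquad\sum_{j\le\ell}(\mu\Lambda_j)^{-1/2}\lesssim(\mu\Lambda_\ell)^{-1/2}\lesssim\omega^{3/2}\mu^{-1}.$$
Moreover $t_*\le\omega$. Summing (4.9) and (4.10) with the help of (3.10) proves (4.8).

*Step 3: a discrete solution that does oscillate.* Fix a nonzero function $\varphi\in C_c^\infty(O)$ with $\varphi\ge0$, and a unit vector $\zeta^\perp$ orthogonal to $\zeta$. Since $\boldsymbol d$ is not parallel to $\zeta$, we have $|\zeta^\perp\cdot\boldsymbol d|\approx h_q$. Put
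$$\psi(x)=\varphi(x)\cos\Big(\pi\frac{\zeta^\perp\cdot x}{\zeta^\perp\cdot\boldsymbol d}\Big).$$
The cosine changes sign under translation by $\boldsymbol d$, so $|D\psi|\ge|\psi|$ pointwise. Hence $\|D\psi\|_O\ge\|\psi\|\ge c$ for $q\ge q_0$.

Let $f_*=\Pi_k(-\varepsilon\Delta\psi+\zeta\cdot\nabla\psi+\mu\psi)$. The cosine is constant along $\zeta$, so
$$\|f_*\|\lesssim\varepsilon h_q^{-2}+1+\mu\lesssim\mu .$$

The function $\psi_h=P_k^{-1}f_*$ is the DG approximation of $\psi$. The projection error $\psi-\Pi_k\psi$ is orthogonal to $v$ and to $\zeta\cdot\nabla v$ for every $v\in V_k$. Consistency, integration by parts in $b$, and the usual projection estimates therefore give
$$(P_k(\psi_h-\Pi_k\psi),v)\lesssim\big(\varepsilon h^r\|v\|_{1,k}+h^{r+1/2}|v|_\zeta\big)|\psi|_{H^{r+1}(\Omega)}\lesssim h^{r+1/2}h_q^{-r-1}\|v\|_{P_k}.$$
Using (2.1), the bound $\mu h\le1$ and (4.5), we obtain
$$\|\psi-\psi_h\|\le C\mu^{-1/2}h^{r+1/2}h_q^{-r-1}\le CK^{-1/2},$$
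where $C$ does not depend on $K$. We fix $K$ so large that $\|D\psi_h\|_O\ge c/2$.

If $P_kQ_k$ is singular, there is nothing to prove. Otherwise $\psi_h=Q_k(P_kQ_k)^{-1}f_*$, and (4.8) gives
$$1\lesssim\omega\mu^{-1}\|(P_kQ_k)^{-1}f_*\|\lesssim\frac{\omega}{\sigma_{\min}(P_kQ_k)}. \qquad∎$$

### 4.3. Consequences

**Corollary 4.3.** *Let Assumption 2.1 hold and let $m_i=m$ on all levels. Then*
$$\sigma_{\min}(P_kQ_k)\lesssim\Big(m\max\big\{\Theta^{-1},(\mu\varepsilon)^{1/(2r+1)}\big\}\Big)^{\frac{2r+1}{2r+7}}. \tag{4.11}$$
*Consider any set of parameters $(\varepsilon,\beta,k)$ with $\varepsilon\le h_k$ and $\beta\le1$. The V-cycle is robust on this set for some fixed $m$ if and only if $\Theta$ is bounded on it. In that case, a fixed number of Gauss–Seidel sweeps on the finest level is also robust.*

*Proof.* The expression in the large parentheses of (4.11) equals $\xi=m\mu\hat h^2/\varepsilon$. We may assume $\xi<1$. Then
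$$h\le\hat h\xi^{-3/(2r+7)}\le\hat h\xi^{-1/2}=\big(\varepsilon/(m\mu)\big)^{1/2}\le1 ,$$
so there is a level $\ell$ with $h_\ell\approx\hat h\xi^{-3/(2r+7)}$. For this level, both terms in (4.3) are $O(\xi^{(2r+1)/(2r+7)})$.

Since $\varepsilon\le h$, we have $\mu\varepsilon\le\Theta^{-1}$. So for fixed $m$, (4.11) shows that $\sigma_{\min}\to0$ as $\Theta\to\infty$, while $\sigma_{\max}\ge1$.

Conversely, if $\Theta$ is bounded, both norms in (3.11) are at most $\frac12$ for sufficiently large fixed $n$ and $m$. The first of them is the norm of the residual propagation operator of $n$ Gauss–Seidel sweeps. ∎

To compare different smoothing schedules, put $W=\sum_{i=1}^k4^{i-k}m_i$. One V-cycle takes $\approx WN$ operations.

**Corollary 4.4.** *Let Assumption 2.1 hold and let $\varepsilon^{r+1}\le\mu^rh^{2r+1}$. If $\operatorname{cond}(P_kQ_k)\le M$, then*
$$W\ge c_M\Theta,$$
*where $c_M>0$ is independent of $\varepsilon$, $\beta$, $k$ and the $m_i$. On the other hand, $O(1+\Theta)$ Gauss–Seidel sweeps on the finest level give a condition number of at most $3$.*

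*Proof.* Here $\hat h=h$ and $m_i\le4^{k-i}W$. For $0\le j\le k$, Theorem 4.2 with $\ell=k-j$ gives
$$M^{-1}\le\sigma_{\min}(P_kQ_k)\le C2^{-j(2r+1)/3}+C16^jW/\Theta .$$
Choose $j=j(M)$ so that the first term is at most $1/(2M)$. If $j\le k$, the claim follows. If $j>k$, then $\Theta\le h^{-1}\le2^j\le2^jW$. The last assertion follows from (3.11). ∎

**Example 4.5.** Take $r=1$, $\beta=1$, a fixed $\gamma$ and $\varepsilon=h^{3/2}$. With $m$ smoothing steps on each level, (4.11) and (1.5) give
$$\sigma_{\min}(P_kQ_k)\lesssim m^{1/3}h^{1/6},\qquad\frac{\lambda_{\max}(Q_kQ_k^*\mathcal S)}{\lambda_{\min}(Q_kQ_k^*\mathcal S)}\gtrsim m^{-2/3}h^{-1/3}.$$
By Corollary 4.4, every smoothing schedule that keeps this ratio bounded costs at least order $h^{-1/2}N\approx N^{5/4}$ operations per cycle.

**Remark 4.6.** The result also applies to the V-cycle as a solver for a single convection-diffusion-reaction equation. The residual propagation operator $E=I-P_kQ_k$ satisfies $\sum_{n\ge0}\|E^n\|\ge1/\sigma_{\min}(P_kQ_k)$. So for fixed $m$, no uniform estimate $\|E^n\|\le C\varrho^n$ with $\varrho<1$ holds when $\Theta$ is unbounded.

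**Remark 4.7.** There is no conflict with the computations in [14]. For $r=1$, the maximum in (4.11) is at least $h^{1/2}$. With $m=8$ and $k\le7$, the right side of (4.11) is not small. In addition, two of the three control examples there use a flow parallel to a side of the domain.

## 5. A Robust Triangular Sweep

Gauss–Seidel discards the part $U$ of the diffusion operator, which has size $\varepsilon/h^2$ even on smooth functions. We now construct a triangular operator that differs from $P$ only by jump terms. The upwind dissipation controls these terms.

Assumption 2.1 is dropped in this section. We assume instead that $|\zeta|\ge\zeta_0>0$ on $\overline\Omega$, and that all angles of $\mathcal T$ are at least $\alpha$. We also assume that
$$\text{the direction of }\zeta\text{ varies by less than }\alpha/8\text{ on any two adjacent triangles.} \tag{5.1}$$
This holds on every mesh if $\zeta$ is constant. In general it holds once $|\zeta|_{1,\infty}\max_eh_e\le c(\alpha)\zeta_0$.

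Neither quasi-uniformity nor a mesh hierarchy is needed. We put $h=\min_eh_e$. Constants depend only on $\alpha$, $r$, $\sigma$, $\zeta_0$ and $\|\zeta\|_{L_\infty}$.

### 5.1. Downwind ordering of cells

Call an edge *flat* if its line makes an angle less than $\alpha/4$ with the value of $\zeta$ at its midpoint. By (5.1), throughout the adjacent triangles $\zeta$ makes an angle less than $3\alpha/8$ with a flat edge, and an angle greater than $\alpha/8$ with any other edge. The lines of two edges of a triangle make an angle of at least $\alpha$. Hence each triangle has at most one flat edge.

Merge the two triangles at each flat interior edge. This partitions $\Omega$ into *cells* of one or two triangles. Let $\mathcal E^{\rm c}$ be the set of edges between different cells. On these edges, $\zeta\cdot\boldsymbol n\ge\zeta_0\sin(\alpha/8)$.

For constant fields, downwind orderings are known to exist on planar triangulations [13] and on Voronoi meshes [5]. The cells defined here admit one for variable fields as well.

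**Lemma 5.1.** *The cells can be numbered so that, for each $e\in\mathcal E^{\rm c}$, the upwind cell precedes the downwind cell.*

*Proof.* Otherwise there is a directed cycle of distinct cells. In each of them, join the midpoint of the entry edge to the midpoint of the exit edge. Use one segment if the two edges belong to the same triangle. Otherwise use two segments that meet at the midpoint of the flat edge. This gives a simple closed polygon in $\Omega$.

Let the tangent turn through the smaller angle at each corner. We claim that it never points in the direction $-\zeta$.

Each segment is parallel to the third edge of its triangle. If that edge is not flat, the segment is nowhere parallel to $\zeta$. If it is flat, $\zeta$ is within $3\alpha/8$ of the direction of the segment or of its opposite. The opposite is impossible, since the segment crosses the entry edge in the same sense as $\zeta$ and at an angle of at least $\alpha$.

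At a corner on an edge of $\mathcal E^{\rm c}$, both segments and $\zeta$ have positive normal components. The turn therefore avoids $-\zeta$. At a corner on a flat edge, both segments cross that edge in the same sense and at angles of at least $\alpha$. So do all intermediate directions, and the turn avoids $\pm\zeta$. This proves the claim.

Consequently, $\zeta$ and the tangent have the same winding number along the polygon. For the tangent it is $\pm1$. For $\zeta$ it is $0$, because $\zeta$ has no zero in the convex set $\Omega$. This is a contradiction. ∎

### 5.2. One-sided diffusive fluxes

Define $\widetilde P$ in the same way as $P$, but replace $s_e$ on each $e\in\mathcal E^{\rm c}$ by
$$\tilde s_e(w,v)=-(\partial_nw^+,[v])_e-([w],\partial_nv^-)_e. \tag{5.2}$$
On these edges, neither (5.2) nor the upwind term couples $w^-$ with $v^+$. By Lemma 5.1, $\widetilde P$ is block lower triangular, with one block for each cell. Ordering the cells by a topological sort, factoring the blocks, and solving with $\widetilde P$ or $\widetilde P^*$ each take $O(N)$ operations.

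One-sided fluxes are familiar as a discretization device, for example from [6]. Interface conditions adapted to the flow direction are used in domain decomposition [10]. Here (5.2) serves only to precondition the original discretization.

**Theorem 5.2.** *Under the assumptions of this section, there is a constant $C_0\ge1$ with the following property. If $\kappa:=C_0(\varepsilon/h)^{1/2}\le\frac12$, then $\widetilde P$ is invertible and*
$$\|(I-\widetilde P^{-1}P)v\|_P\le2\kappa\|v\|_P\qquad\text{for all }v\in V. \tag{5.3}$$
*Let $Q^{(n)}f$ be the result of $n\ge1$ steps of $u\leftarrow u+\widetilde P^{-1}(f-Pu)$, started from zero. Then*
$$\|I-PQ^{(n)}\|\lesssim(\mu h)^{-1/2}(2\kappa)^n. \tag{5.4}$$

*Proof.* Put $Z=P-\widetilde P$. Since $\{\partial_nw\}=\partial_nw^+-\frac12[\partial_nw]$ and $\{\partial_nv\}=\partial_nv^-+\frac12[\partial_nv]$,
$$(Zw,v)=\varepsilon\sum_{e\in\mathcal E^{\rm c}}\Big(\sigma h_e^{-1}([w],[v])_e+\tfrac12([\partial_nw],[v])_e-\tfrac12([w],[\partial_nv])_e\Big).$$
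Let $\|v\|_\circ^2=\varepsilon s(v,v)+|v|_\zeta^2$, so that $\|v\|_\circ\le\|v\|_P$. The lower bound for $\zeta\cdot\boldsymbol n$ and the inverse trace inequality give
$$\sum_{\mathcal E^{\rm c}}\|[v]\|_e^2\lesssim\|v\|_\circ^2,\qquad\sum_{\mathcal E^{\rm c}}\varepsilon^2\|[\partial_nv]\|_e^2\lesssim\frac\varepsilon h\|v\|_\circ^2 .$$
Hence, for $\varepsilon\le h$ and a suitable $C_0$,
$$|(Zw,v)|\le\kappa\|w\|_\circ\|v\|_\circ. \tag{5.5}$$
It follows that $(\widetilde Pv,v)\ge\frac12\|v\|_P^2$. Since $I-\widetilde P^{-1}P=-\widetilde P^{-1}Z$, this proves (5.3).

Next, $\|v\|_\circ\lesssim h^{-1/2}\|v\|$, so (5.5) gives $\|Zw\|\lesssim\kappa h^{-1/2}\|w\|_P$. Also $\|\widetilde P^{-1}f\|_P\le2\mu^{-1/2}\|f\|$. Now (5.4) follows from
$$I-PQ^{(n)}=(-1)^nZ(\widetilde P^{-1}Z)^{n-1}\widetilde P^{-1}. \qquad∎$$

**Remark 5.3.** If in addition $\varepsilon^2\lesssim\mu h^3$, then (5.4) gives $\|I-PQ^{(3)}\|\lesssim(\varepsilon/h)^{1/2}$. This additional condition holds throughout the range of Corollary 4.4. There, for small $\varepsilon/h$, three sweeps with $\widetilde P$ give a robust Schur complement preconditioner. In Example 4.5 we obtain $\operatorname{cond}(PQ^{(3)})=1+O(h^{1/4})$ at cost $O(N)$.

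### 5.3. An iteration for the optimality system

The factor $(\mu h)^{-1/2}$ in (5.4) arises because (1.5) involves $L_2$ norms. It can be avoided by using $\widetilde P$ in the square block preconditioner studied in [2], and working in the energy norm.

**Algorithm 1** (one step for (1.3)).

1. Given $(y_n,p_n)$, compute $g_n=g-Ay_n-\lambda p_n$ and $f_n=f-A^*p_n+\lambda y_n$.
2. Solve $\widetilde P^*w_n=f_n+g_n$ by one upwind sweep.
3. Solve $\widetilde Pz_n=g_n-\lambda w_n$ by one downwind sweep.
4. Set $y_{n+1}=y_n+z_n$ and $p_{n+1}=p_n+z_n+w_n$.

Let $\|f\|_{P'}=\sup_{0\ne v\in V}(f,v)/\|v\|_P$.

**Theorem 5.4.** *Under the assumptions of Theorem 5.2, Algorithm 1 with $y_0=p_0=0$ satisfies*
$$\|y-y_n\|_P+\|p-p_n\|_P\lesssim\Big(\frac12+C\sqrt{\varepsilon/h}\Big)^n\big(\|f\|_{P'}+\|g\|_{P'}\big).$$
*Each step costs $O(N)$ operations. In particular, for $\varepsilon\le ch$ the iteration converges uniformly in $\varepsilon$, $\beta$ and the mesh.*

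*Proof.* Let $H=A+A^*$, which is positive definite. Substituting Steps 2–4 into Step 1 gives
$$g_{n+1}=-Zz_n,\qquad f_{n+1}=-Hz_n-Z^*w_n+Zz_n. \tag{5.6}$$
Let $\mathcal F$ be the map $(f_n,g_n)\mapsto(f_{n+1},g_{n+1})$, and measure pairs by $\|f\|_{P'}+\|g\|_{P'}$. Let $\mathcal F_0$ be the corresponding map with $P$ in place of $\widetilde P$, so that $Z=0$. We shall use the bounds
$$\|\lambda w\|_{P'}\le\|w\|_P,\qquad\|Hz\|_{P'}^2\le2(Hz,z)\le4\|z\|_P^2 .$$

For $\mathcal F_0$, (5.6) gives $z_{n+1}=\lambda(P^*P)^{-1}Hz_n$. By (1.4), $2\lambda H\le P^*P$. So $\lambda(P^*P)^{-1}H$ is self-adjoint in the inner product $(H\cdot,\cdot)$, with spectrum in $[0,\frac12]$. Since $\|z_0\|_P\lesssim\|f_0\|_{P'}+\|g_0\|_{P'}$, we obtain $\|\mathcal F_0^n\|\lesssim2^{-n}$.

By (5.5), (5.6) and the identity $\widetilde P^{-1}-P^{-1}=\widetilde P^{-1}ZP^{-1}$, we have $\|\mathcal F-\mathcal F_0\|\lesssim\kappa$. The norm $\sup_{n\ge0}2^n\|\mathcal F_0^n\,\cdot\,\|$ is uniformly equivalent to the original one. In it, $\mathcal F$ has norm at most $\frac12+C\kappa$. This proves the stated decay for the residuals.

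Finally, the choice of test functions used in [14] gives, for all $v,w\in V$,
$$(Av+\lambda w,v+w)+(A^*w-\lambda v,w-v)=\|v\|_P^2+\|w\|_P^2 .$$
With $v=y-y_n$ and $w=p-p_n$, this bounds the errors by the residuals. ∎

## 6. Concluding Remarks

A smoother that is exact for $\varepsilon=0$ does not by itself make the V-cycle robust. For constant oblique flows with $\varepsilon\le h$, the downwind V-cycle with a fixed number of smoothing steps is robust only where the coarse grids are unnecessary. The sweep of Section 5 covers the range $\varepsilon\le ch$ for nonvanishing flows on meshes that satisfy (5.1).

Several questions remain open. The negative result does not cover flows parallel to mesh edges, W-cycles, or the range $\varepsilon>h$. It concerns singular values and the stationary iteration, and it does not give a lower bound for MINRES iteration counts. The order of the cost in Corollary 4.4 is attained by Gauss–Seidel alone, but we do not claim that the exponent in (4.11) is sharp. Finally, the admissible ratio $\varepsilon/h$ in Section 5 depends on the penalty parameter and the mesh angles, and we have not determined its practical size.
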